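# Hard to Walk Together: Nearly Tight Approximability of (k, δ)-Anonymity for Fixed k and δ > 0

Claude

*Autonomous unpublished manuscript*

**Abstract—** A database of trajectories is (k, δ)-anonymous if every object belongs to a group of at least k objects that stay pairwise within distance δ. Abul, Bonchi and Nanni proved that enforcing this property by space translation with minimum total distortion is NP-hard. In this paper we determine almost exactly how well the problem can be approximated, for every δ > 0 and every fixed k ≥ 2.

Let N be the number of spatio-temporal points in the database. We give a polynomial-time 9N-approximation, and we prove that ratio N^(1−ε) is NP-hard to achieve for every ε > 0. Under the Exponential Time Hypothesis, even ratio o(N/log³ N) is impossible in polynomial time. For k ≥ 3 both lower bounds hold when the objects are observed at a single timestamp.

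Two further results delimit these statements. For k = 2 and a fixed number of timestamps, a constant ratio is achievable. When k is part of the input, ratio 9N remains achievable with one timestamp, while with two timestamps no finite ratio is achievable unless P = NP.

## I. INTRODUCTION

Mobility traces are valuable to analysts, but a few known positions may suffice to recognize the person behind a trace. One way to limit this risk is to alter the data before release, so that everybody appears to travel in company. Abul, Bonchi and Nanni [1] formalized this idea as (k, δ)-anonymity: each released trajectory must lie in a group of k trajectories that cannot be told apart at spatial resolution δ. They enforce it by *space translation*, that is, by moving the recorded points, and they charge the total distance moved. Their main theorem says that minimizing this charge is NP-hard.

NP-hardness leaves room for efficient algorithms that come very close to the optimum. To see what may stand in their way, consider a long queue of vehicles, covered by overlapping groups that are each stretched to diameter exactly δ. Moving the first vehicle slightly forward breaks the first group. Repairing that group breaks the second, and so on. A small correction can therefore cost its own length multiplied by the length of the queue.

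In this paper we prove that, for δ > 0 and fixed k ≥ 3, deciding whether such a chain reaction can be avoided is NP-hard. A different construction, which uses many timestamps, gives the same nearly linear gap for k = 2. We also give an algorithm that, for fixed k, never loses more than a factor linear in the size of the database. All results concern the problem of the main theorem of [1], in which δ must be respected exactly and no trajectory may be suppressed.

## II. RELATED WORK AND OUR CONTRIBUTION

Besides the hardness theorem, [1] presents the clustering heuristic NWA, which was later made time-tolerant [2]. The subsequent literature is surveyed in [3]. Trujillo-Rasua and Domingo-Ferrer [4] showed that for δ > 0 the model does not imply trajectory k-anonymity. Our concern here is its computational cost. We know of no earlier inapproximability result for the problem of [1], and of no approximation guarantee for δ > 0.

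Neighboring anonymity problems do have good guarantees. For relational tables with suppression, ratios O(k log k) [5] and O(k) [6] are classical, and both are constant for fixed k. Constant ratios are also known for metric clustering with a lower bound on the cluster size [7], [8], which is close to the case δ = 0. Deutsch et al. [9] anonymize trajectories by quad-tree cloaking, with a ratio equal to the trajectory length. In all these models the output is a partition, whose groups are treated independently. In the model of [1] groups may overlap and pull on each other.

Space translation is also a movement problem in the sense of Demaine et al. [10], who proved nearly linear inapproximability for the total movement needed to connect pebbles in a graph. For connectivity in the plane, Anari et al. [11] gave a ratio linear in the number of points, and Hanaka et al. [12] recently proved strong NP-hardness for weighted unit disks. The latter paper also gives an algorithm for moving intervals so as to create one k-clique. Our problem is unweighted and asks for a k-clique around every object.

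Our contribution is to replace the NP-hardness theorem of [1] by lower and upper bounds whose exponents match for every fixed k ≥ 2 and δ > 0. Section III states the results, Section IV proves the lower bounds, and Section V gives the algorithms.

Several ingredients have earlier sources. The summation in Lemma 2 is the equilibrium-stress argument for cable frameworks from rigidity theory [13]. Our algorithm localizes the idea of shrinking the whole configuration [11], and it selects well-separated pivots in the manner of Mettu and Plaxton [14]. Section IV-F adapts the representation of complements of 2-subdivisions that Bonamy et al. [15] gave for four-dimensional unit balls.

## III. PROBLEM DEFINITION

A database 𝒟 consists of n objects observed at m common timestamps. Object i has position τ_i[t] ∈ ℚ² at timestamp t, and distinct objects may have equal positions. The size of 𝒟 is N = nm. With |·| the Euclidean norm, let

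D(i, j) = max_t |τ_i[t] − τ_j[t]|.

As in [1], motion between timestamps is linear. By convexity, D(i, j) is then also the largest distance between the two objects in continuous time.

**Definition 1 (Anonymity Set [1]):** Objects i and j are *co-localized* if D(i, j) ≤ δ. An *anonymity set* consists of at least k pairwise co-localized objects. A database is *(k, δ)-anonymous* if each object belongs to some anonymity set. These sets need not be disjoint. □

**Problem 1 (Anonymity by Space Translation [1]):** Given 𝒟, δ and 2 ≤ k ≤ n, find new positions τ′_i[t] ∈ ℝ² that form a (k, δ)-anonymous database and minimize the *distortion* Σ_i c_i, where c_i = Σ_t |τ_i[t] − τ′_i[t]|. □

We call any translation that yields a (k, δ)-anonymous database a *solution*, and we write OPT for the minimum distortion. An algorithm has *ratio* R if it always returns a solution of distortion at most R·OPT.

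**Theorem 1:** Let δ > 0 be rational.

- **(a)** For every fixed k ≥ 2 and ε > 0, it is NP-hard to approximate Problem 1 with ratio N^(1−ε). Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio o(N/log³ N). If k ≥ 3, both statements hold for every fixed m ≥ 1, even when all objects are stationary.
- **(b)** For every fixed k ≥ 2, there is a polynomial-time algorithm with ratio 9N. The same holds when k is part of the input and m = 1.

The restriction k ≥ 3 in the last sentence of (a), and the restrictions in (b), cannot be dropped unless P = NP.

**Theorem 2:** Let δ > 0 be rational.

- **(a)** If k is part of the input, then for every fixed m ≥ 2 it is NP-complete to decide whether OPT = 0. Hence no finite ratio is achievable in polynomial time unless P = NP.
- **(b)** For k = 2 there is a polynomial-time algorithm with ratio 3m·9^m.

By scaling we assume δ = 1 from now on. We write D′ for distances after translation. The triangle inequality gives

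|D′(i, j) − D(i, j)| ≤ c_i + c_j.  (1)

Proposition 1 of [1] also describes anonymity sets as those contained in a tube of radius δ/2. This requirement is in fact stronger than Definition 1, as an equilateral triangle of side δ shows. We use Definition 1. Theorem 1(a) holds under either reading, because the cheap solutions in its proof only use sets that fit in such tubes.

## IV. HARDNESS OF SPACE TRANSLATION

In Sections IV-A to IV-C we fix k ≥ 3 and use a single timestamp. Constants hidden in O(·) may depend on k.

The objects will form a net of taut cables, with rows for the variables of a formula and columns for its clauses. Each column is overstretched by a small amount η. A true literal lets the column recover this amount inside the net. Without one, some cable must be dragged along one of its long ends.

### A. A Net of Cables

Start from a 3-CNF formula with s clauses. For each variable z, replace the literals z and ¬z by new variables z⁺ and z⁻, and add the clause ¬z⁺ ∨ ¬z⁻. The resulting formula φ is satisfiable if and only if the original one is. It has variables v_1, …, v_p and clauses C_1, …, C_q, with p, q = O(s). Every clause is either *negative*, with two negated variables, or *positive*, with at most three unnegated variables. Every variable occurs in exactly one negative clause. We number the negative clauses first.

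Let L ≥ s be an integer parameter, and set

w = 10⁴,  a = 2w/(w²+1),  b = (w²−1)/(w²+1),  B = 5(w²+1),  η = 10⁻⁷/L².

Then e₊ = (a, b) and e₋ = (−a, b) are unit vectors, and both B and Ba are integer multiples of 5. Moreover a + (1−b) < 0.001 and η/a < 0.001.

**Templates.** The *horizontal template* has a *joint* at (j, 0) for each integer j. Two consecutive joints form a *link*, and each link has a *guard*. The guards of the five links between (0, 0) and (5, 0) are, in order,

(0.75, 0), (1.7, 0.4), (2.5, −0.4), (3.3, 0.4), (4.25, 0),

and this pattern repeats with period 5. The *vertical template* is obtained by exchanging the coordinates. Joints and guards are called *sites*.

**Rows.** For u = 1, …, 2p, row u is the horizontal template translated by (0, uBb). Row 2i is the row of v_i. The odd rows are called *rails*.

**Columns.** For each clause C_j, let h_j : ℝ → ℝ be the continuous piecewise linear function with h_j(0) = 10jBa and the following slopes. The slope is −a on each interval [(2i−1)B, 2iB] such that v_i occurs unnegated in C_j, and it is +a elsewhere. Column j is the image of the vertical template under

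Φ_j(x, y) = (x + h_j(y), by).

Rows and columns are called *cables*. We orient rows rightward and columns upward, so each column link has direction e₊ or e₋. Since

(10j − 6)Ba ≤ h_j(y) − ay ≤ 10jBa,

the columns lie in parallel strips, in left-to-right order, at distance more than 2 from one another. Distinct rows are also more than 2 apart.

Column j meets row u at (h_j(uB), uBb). The abscissa is a multiple of 5, so this point is a joint of both cables. We identify these two joints and call the result a *crossing*.

For a joint J of a column, let e_in(J) and e_out(J) be the directions of the column just below and just above J. We call J a *bend* if they differ. Each unnegated occurrence of v_i produces two bends:

- one on rail 2i−1, where e_out − e_in = (−2a, 0);
- one on the row of v_i, where e_out − e_in = (2a, 0).

There are no other bends, so a column has at most six.

**Cores and tails.** The *core* of a row consists of its joints with abscissa in [0, (10q+2p+1)Ba]. The core of column j consists of its joints Φ_j(0, y) with 0 ≤ y ≤ (2p+1)B. All crossings are interior to the cores. Of each cable we keep only the core, a *tail* of L further joints at each end, and the guards of the links between these joints.

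**Switches.** For each variable v_i, let o be the crossing of its row with the column of its negative clause. Delete the guards of the two links that leave o rightward and upward. Insert a single guard at o + (0.3, 0.3), which guards both links. This guard is the *switch* of v_i.

**Long links.** Translate the joints in the lower tail of each column by −ηe₊. The link from this tail to the core, called the *long link*, now has length 1 + η. Every other link has length 1.

The database has one object at each joint and k − 2 objects at each guard. There are O(s) cables, each with O(s) core joints. Hence L ≤ n = O(sL), and all sites lie within distance O(L) of the origin. The coordinates are rational and can be computed in time polynomial in L.

**Lemma 1 (Separation):** Each guard is within 0.46 of the midpoint of every link it guards. Its distance exceeds 1.02 from every other site, except the endpoints of those links.

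PROOF. First consider the *ideal cross*, which is the union of the two templates, with or without a switch at the origin. We verify the claims there with the constants 0.45 and 1.03.

The squared distance from a guard to the midpoint of its link is 0.0625, 0.2 or 0.16. For the switch it is 0.13. All these values are below 0.45².

Within the horizontal template, consecutive guards have squared distance 1.0625, 1.28 or 2.25, all above 1.03². Non-consecutive guards differ by at least 1.6 in abscissa. A guard differs by at least 1.25 in abscissa from every joint outside its link.

The vertical template lies in the strip |x| ≤ 0.4, while all horizontal guards other than (±0.75, 0) have |x| ≥ 1.7. For the guards (±0.75, 0), the nearest vertical sites other than the origin are (0, ±0.75), at squared distance 1.125. The vertical guards are handled symmetrically.

The switch has squared distance 1.1925 from (−0.75, 0) and (0, −0.75). Apart from its own three joints, every other remaining site differs from it by at least 1.3 in some coordinate.

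We now pass to the actual net, counting a switch as a site of its row. Distances within a row are as in the ideal cross. The map Φ_j changes the difference z of any two points by a vector of length at most (a + 1 − b)|z| ≤ 0.001|z|. This handles distances within a column, since the final shift moves joints by only η.

Finally, suppose that a row site and a column site are within distance 2. The template ordinate of the column site then differs by less than 3 from that of the crossing. Both templates have period 5, so the column site is within 0.003 of its position in the ideal cross centered at that crossing. The row site is exactly in its ideal position. The margins of 0.01 absorb all these errors. □

### B. Unsatisfiable Formulas

Given a translation, let d(J) = (d_x(J), d_y(J)) be the displacement of the object at joint J. A link is *closed* if its endpoints end up within distance 1. Suppose that a closed link goes from J to J′, with original direction e and original length ℓ. Projecting the translated link on e gives

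⟨d(J′) − d(J), e⟩ ≤ 1 − ℓ.  (2)

**Lemma 2 (Soundness):** If φ is unsatisfiable, then OPT ≥ Lη/3.

PROOF. Take a solution of distortion K < Lη/3, and note that K < 0.02. We derive a satisfying assignment.

We first show that every guard has a closed link among those it guards. An anonymity set containing an object of the guard must contain at least two objects from other sites. By (1) and Lemma 1, these are endpoints of guarded links. For an ordinary guard, this proves the claim. For a switch at the crossing o, the candidates are o, o + (1, 0) and o + e₊. The last two are originally more than 1.4 apart, so by (1) they do not become co-localized. Thus one of the two guarded links is closed.

Put ρ = K/L < η/3. Each tail contains a joint with |d| ≤ ρ. Choose one and call it the *anchor* of that tail.

Declare v_i true if and only if the row link of its switch is not closed. On a rail, and on the row of a false variable, all links are closed. By (2), d_x is non-increasing along such a row. Comparison with its two anchors gives

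|d_x(J)| ≤ ρ for every core joint J of a rail or of the row of a false variable.  (3)

Suppose that some clause C_j is false. If it is positive, its column has no switch, and its bends lie on rails or on rows of false variables. If it is negative, its column has no bend. Both its variables are then true, so the column links of their switches are closed. In either case all links of column j are closed, and all its bends satisfy (3).

Sum (2) along this column, from the lower anchor A to the upper anchor A′. The path includes the long link, and the terms at interior joints other than bends cancel. We obtain

⟨d(A′) − d(A), e₊⟩ + Σ_{bends J} ⟨d(J), e_in(J) − e_out(J)⟩ ≤ −η.

The left side is at least −2ρ − 6·2aρ ≥ −3ρ > −η, a contradiction. □

### C. Satisfiable Formulas

**Lemma 3 (Completeness):** If φ is satisfiable, then OPT = O(s²η).

PROOF. Fix a satisfying assignment and choose one true literal in each clause. *Discard* the row link at the switch of every true variable. Also discard the column link at the switch of v_i whenever ¬v_i is a chosen literal. All other links are *kept*. No switch loses both its links, so every guard has a kept link. Every joint is an endpoint of a kept link.

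We first displace the joints so that (2) holds on all kept links. We then correct the remaining second-order error.

*Displacements.* On the row of a true variable, set d_x = η/(2a) at the core joints strictly to the right of the crossing that carries its switch. Set d_x = 0 at all other joints. Set d_y = 0 at the joints that lie on no column.

On column j, let o_j be the crossing with the row of the chosen literal of C_j. Put σ(J) = −η for the core joints of the column up to and including o_j, and σ(J) = 0 for its other joints. Define d_y(J) by

⟨d(J), e_in(J)⟩ = σ(J),

taking e_in = e₊ at the lowest joint. This is well defined, because b ≠ 0 and no joint lies on two columns. We have |d_y| ≤ 3η/(2b), and hence |d| ≤ η/a. Outside the cores, d = 0.

*Row links.* Along a row, d_x increases only across a discarded link. So (2) holds on all kept row links.

*Column links.* For a joint J of a column, let

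g(J) = ⟨d(J), e_out(J) − e_in(J)⟩.

If J is a bend on the row of a true variable, then g(J) = 2a·η/(2a) = η. Here we use that the positive columns lie to the right of the negative ones. At every other joint g(J) = 0, since either J is not a bend or d_x(J) = 0.

For the column link from J to J′, the left side of (2) equals σ(J′) − σ(J) − g(J). There are three cases.

- On the long link this value is −η, as required.
- On the link leaving o_j it is η − g(o_j). This is 0 if C_j is positive. If C_j is negative, the link is discarded.
- On every other link it is −g(J) ≤ 0.

*Correction.* After the displacement, a kept link has a component in [0, 1] along its original direction. Its perpendicular component has absolute value at most 2η/a. Its length is therefore at most 1 + ξ, where ξ = 2η²/a². Now scale the whole configuration, guards included, about the origin by the factor 1/(1 + ξ).

Every kept link then has length at most 1. By Lemma 1, its guard is within 0.461 of its midpoint. So the two endpoints and the k − 2 objects of the guard lie in a disk of radius 1/2, and they form an anonymity set. These sets cover all objects.

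The displacement moves O(s²) joints by O(η) each. The scaling moves O(sL) objects by O(Lη²) each, for a total of O(sL²η²) = O(sη). □

To obtain any fixed number m of timestamps, let all objects stand still. The bound of Lemma 3 is multiplied by m. Lemma 2 remains valid, since a solution restricts to a solution at each timestamp.

### D. Groups of Two

For k = 2 we let the number of timestamps grow. Let G = (V, E) be a graph with |V| ≥ 3, let s = |V| + |E|, and let L ≥ s be an integer.

The database has three *hubs* and L *copies* of each vertex. All objects move on the x-axis, and there are two kinds of timestamps.

- There are ⌈log₂(|V|L)⌉ *code* timestamps. At these the hubs are at 0, and the copies follow pairwise distinct sequences of positions in {−1, 1}.
- There is one timestamp for each edge uv, oriented arbitrarily. At this timestamp the copies of u are at 1 + 1/L, the copies of v are at −1 − 1/L, and all other objects are at 0.

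**Lemma 4 (Coloring Gap):** If G is 3-colorable, then OPT ≤ 2s/L. Otherwise OPT ≥ 1.

PROOF. Take a proper coloring that uses all three colors, and associate one hub with each color. At the timestamp of uv, move the hub of the color of u to 1/L, and the hub of the color of v to −1/L. Every copy is now co-localized with the hub of its color, and every hub has such a copy. The distortion is 2|E|/L.

Conversely, take a solution of distortion less than 1. Any two copies have D ≥ 2, so by (1) they are not co-localized after translation. Every copy is therefore co-localized with a hub. For each vertex, choose a copy i with c_i < 1/L, and color the vertex by a hub co-localized with that copy. The chosen copies of adjacent vertices have D ≥ 2 + 2/L, hence D′ > 2. They cannot share a hub, so the coloring is proper. □

### E. The Approximation Gap

We use the following consequence of ETH and the sparsification lemma [16]. There is γ > 0 such that neither 3-SAT with s clauses nor 3-colorability with |V| + |E| = s can be decided in time O(2^(γs)).

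PROOF OF THEOREM 1(a). Let s ≤ L ≤ 2^s. For k ≥ 3 and fixed m, use the net of cables and set θ = Lη/3. In this case N = O(sL). For k = 2, use Section IV-D and set θ = 1. In this case N = O(sL(s + log L)) = O(s²L).

Both constructions take time polynomial in L and have N ≥ L. By Lemmas 2, 3 and 4, there is a constant κ such that

OPT ≤ κθs³/N on yes-instances, and OPT ≥ θ on no-instances.

An algorithm with ratio at most N/(2κs³) therefore separates the two cases. The factor 2 lets us evaluate the distortion of its output numerically.

Take L = s^⌈4/ε⌉. Then N^ε ≥ s⁴, so N^(1−ε) ≤ N/(2κs³) for large s. This proves NP-hardness.

Next, suppose that a polynomial-time algorithm has ratio o(N/log³ N). Fix β ∈ (0, 1) and take L = ⌈2^(βs)⌉. Since log₂ N ≥ βs, the ratio is at most N/(2κs³) for large s. We can then decide the source problem in time 2^(O(βs)), where the constant in the exponent does not depend on β. For small β this contradicts ETH. □

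### F. Unbounded Group Size

PROOF OF THEOREM 2(a). Listing one anonymity set per object shows membership in NP. For hardness we reduce from deciding whether α(G) ≥ g, where α is the independence number, G = (V, E) has at least one edge, and 1 ≤ g ≤ |V|.

Subdivide every edge of G twice to obtain F. Poljak [17] showed that α(F) = α(G) + |E|. Put s = g + |E| and k = s(s−1) + 1, and let F* consist of s disjoint copies of F.

If α(F) ≥ s, then every vertex of F* lies in an independent set of size k: add to it s independent vertices from each other copy. Otherwise α(F*) ≤ s(s−1) < k. It therefore suffices to build a database on the vertices of F* in which two objects are co-localized exactly when they are non-adjacent.

The edges of F* split into two forests of stars. One consists of the edges incident to original vertices, and the other of the middle edges of the subdivided paths. We use one timestamp for each forest. At this timestamp, place the center of the j-th star (j ≥ 1) at the unit vector

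u_j = ((1−j²)/(1+j²), 2j/(1+j²)).

Place its leaves at −u_j, and place the vertices that belong to no star at the origin.

The u_j are distinct and lie in the open upper half-plane. Hence two objects are at distance 2 if they are adjacent in this forest, and at distance less than 2 otherwise. Let μ be the largest squared distance below 4 that occurs at either timestamp. Divide all coordinates by the rational number 1 + μ/4, which lies in [√μ, 2). Co-localization now coincides with non-adjacency. For m > 2, repeat the last positions. □

## V. THE LOCAL CONTRACTION ALGORITHM

Repairing one group may damage another. We avoid this by repairing only through maps of the whole plane that never increase a distance. Such a map may move every object, so we make each map repair all the groups in a neighborhood at once.

### A. Pre-processing

For each object i, let S_i be a set of k objects that contains i and has minimum diameter with respect to D. The *excess* of i is

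r_i = max{0, diam(S_i) − 1}.

For fixed k, the sets S_i are found by enumeration. For m = 1 and arbitrary k, we use the theorem of Clark, Colbourn and Johnson [18]: a maximum clique of a unit disk graph, given by its points, can be found in polynomial time. We apply it to the points within distance Δ of i, with adjacency threshold Δ, for each pairwise distance Δ. The least Δ that yields a clique of size at least k is diam(S_i).

The numbers (1 + r_i)² and D(i, j)² are rational, so all comparisons below can be made exactly. We also compute rationals r̂_i with

r_i ≤ r̂_i ≤ 1.05 r_i.

This takes polynomial time, since r_i = ((1 + r_i)² − 1)/(2 + r_i) and it suffices to approximate the denominator to constant relative precision.

### B. Pivots and Contractions

For z₀ ∈ ℝ² and r ≥ 0, define

f_{z₀,r}(z) = z − (r/(1+r))·clip(z − z₀),

where clip truncates each coordinate to the interval [−3(1+r), 3(1+r)].

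**Lemma 5 (Contraction):** The map f_{z₀,r} increases no distance, and it moves no point by more than 3√2·r. On the disk of radius 3(1+r) around z₀, it divides all distances by 1 + r.

PROOF. The map acts on each coordinate by a continuous piecewise linear function with slopes 1 and 1/(1+r), so it increases no distance. Each coordinate changes by at most 3r. On the stated disk no truncation occurs, and the map equals z ↦ z₀ + (z − z₀)/(1+r). □

**Algorithm 1** Local Contraction

```
Input:  database 𝒟, threshold k (with δ = 1)
Output: database 𝒟′
1: compute r_i and r̂_i for all objects i
2: τ′ ← τ;  U ← set of all objects
3: while U ≠ ∅ do
4:     choose a pivot i ∈ U with maximum r_i
5:     remove from U every j with D(i,j) ≤ 2(1 + r_i)
6:     for all timestamps t do
7:         z₀ ← τ′_i[t]
8:         for all objects j of 𝒟 do τ′_j[t] ← f_{z₀, r̂_i}(τ′_j[t])
9: return the positions τ′
```

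In line 5, D always refers to the original database. Let P be the set of pivots.

**Lemma 6 (Pivot Bound):** Σ_{i∈P} r_i ≤ 2·OPT.

PROOF. Fix an optimal solution, with individual costs c_i. The pivots with c_i ≥ r_i contribute at most OPT.

Every other pivot i has c_i < r_i, and in particular r_i > 0. Choose an anonymity set A_i of the optimal solution that contains i and has exactly k members. By the definition of r_i and by (1), its original diameter satisfies

1 + r_i ≤ diam(A_i) ≤ 1 + Σ_{j∈A_i} c_j.

It remains to show that the sets A_i are disjoint, for then these pivots also contribute at most OPT. Suppose that A_i meets A_{i′}, where i was chosen before i′. Then D′(i, i′) ≤ 2 and r_{i′} ≤ r_i. By (1),

D(i, i′) ≤ 2 + c_i + c_{i′} < 2(1 + r_i).

So i′ was removed in the iteration of i, a contradiction. □

PROOF OF THEOREM 1(b). Suppose that object j is removed from U in the iteration of pivot i. Then r_j ≤ r_i, so S_j has diameter at most 1 + r_i. Every member of S_j is within distance 2(1 + r_i) + (1 + r_i) = 3(1 + r_i) of i.

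Earlier iterations increase no distance, so both bounds still hold for the current positions when i is chosen. By Lemma 5, this iteration reduces the diameter of S_j to at most (1 + r_i)/(1 + r̂_i) ≤ 1. Later iterations preserve this bound. Hence the output is a solution.

The iteration of pivot i moves each of the N points by at most 3√2·r̂_i. By Lemma 6, the distortion is at most

3√2 · 1.05 · N · Σ_{i∈P} r_i ≤ 6.3√2 · N · OPT ≤ 9N · OPT.

There are at most n iterations. Each multiplies a common denominator of the coordinates by an integer whose bit length is polynomial in that of r̂_i. The running time is therefore polynomial. □

### C. Groups of Two

PROOF OF THEOREM 2(b). For k = 2, the set S_i consists of i and a nearest neighbor of i. View these pairs as edges, and take an inclusion-minimal subfamily that covers all objects. Such a subfamily is a forest of stars. Fix a center in each star, and leave the centers in place.

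For a leaf attached by the edge S_i, divide its offset from the center by 1 + r̂_i at every timestamp. The leaf becomes co-localized with the center, at cost at most m·r̂_i. Distinct edges have distinct indices i, so we obtain a solution of distortion at most 1.05·m·Σ_i r_i.

Now fix an optimal solution. For each i, choose an object π(i) ≠ i that is co-localized with i in this solution. By (1), r_i ≤ c_i + c_{π(i)}. The objects with c_i ≥ r_i/2 contribute at most 2·OPT to Σ_i r_i.

Let Q be the set of the other objects. Each i ∈ Q has 0 < r_i < 2c_{π(i)}. Two distinct objects i, i′ ∈ Q have D(i, i′) ≥ 1 + max{r_i, r_{i′}}, so (1) gives D′(i, i′) > 1.

Regard the translated trajectories as points of ℝ^(2m), with the norm that defines D′. The balls of radius 1/2 around the members of Q are disjoint. Those whose centers have π(i) = j lie in the ball of radius 3/2 around j. By volume, at most 3^(2m) = 9^m members of Q share the same j. Hence

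Σ_i r_i ≤ 2(1 + 9^m)·OPT.

The ratio is at most 2.1·m(1 + 9^m) ≤ 3m·9^m. □

## VI. CONCLUSIONS

For δ > 0 and every fixed k ≥ 2, the best polynomial-time ratio for (k, δ)-anonymity by space translation has exponent exactly 1 in the database size N, unless P = NP. Under ETH, the ratio of Local Contraction is optimal up to a factor of order log³ N. For k ≥ 3 the difficulty is already present in a single planar snapshot. The lower bounds apply to every polynomial-time method that solves Problem 1, whether or not it is based on clustering.

These are worst-case results, and they do not conflict with the experiments of [1]. The hard instances rely on distances that exceed δ only slightly, so it is natural to ask what ratio is possible when the release may use a slightly larger δ, or may suppress a few trajectories. We also leave open the remaining logarithmic gap, and the best ratio as a joint function of n and m when trajectories are long.
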